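# The Distortion of the Tessellated Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Tessellated Wasserstein auto-encoders (TWAE) assign encoded data to the regions of a Voronoi tessellation and solve one transport problem per region. The resulting distance $TW$ dominates the Wasserstein distance $W_2$ to the uniform prior. We determine how much larger it can be. For every tessellation with well-shaped regions of size $r$, the worst value of $TW$ subject to $W_2\le\varepsilon$ is of order $\varepsilon+r^{1/3}\varepsilon^{2/3}$, so the distortion is unbounded. A random translation of the generators makes it bounded, and we find the sharp order at every translation amplitude up to $r/2$. For suitable lattice tessellations of flat tori, $W_2^2\le\mathbb E\,TW^2\le CW_2^2$ with $C$ independent of the data, the number of regions and the dimension. We also prove that tessellated batches of any size attain the full-sample convergence rate. The main tool is a coercivity inequality for semi-discrete transport whose constant does not depend on the number of regions.

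## 1 Introduction

Comparing a data distribution with a prior is a basic step in generative modeling. The Wasserstein distance suits this task but is expensive on large samples, so it is usually computed on small random batches. The statistical error is then set by the batch size, however large the data set is.

Gai and Zhang (2020) proposed to design the batches instead. Their TWAE tessellates the support of a uniform prior $P$, assigns the encoded distribution $Q$ to the generators under capacity constraints, and adds up the transport costs within the regions. They observed that this sum, $TW^2(P,Q)$, is at least $W_2^2(P,Q)$, and their discussion of sampling error assumes that the difference is negligible.

This leaves a natural question: **is the quantity that TWAE minimizes of the same order as the distance it replaces?** The triangle inequality gives $TW\le W_2+2R$ for regions of radius $R$. That bound loses its force once $Q$ is closer to $P$ than the size of a region, which is the situation the regional batches were designed for.

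In this paper, we answer the question for the optimal assignment.

1. For a fixed tessellation the answer is no, and the sharp Hölder exponent is $2/3$. After a random shift of the generators by at most $a$, the answer is yes, and the worst ratio $\mathbb E\,TW^2/W_2^2$ is of order $r/a$. One formula covers both cases (Theorem 6).
2. In every dimension, some lattice makes this ratio at most an absolute constant (Theorem 7).
3. For $N$ data points drawn from the prior in dimension $d\ge3$, the expected loss is of order $N^{-2/d}$ for every batch size, even without a shift (Theorem 9).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 contains the main theorems and proofs. Section 5 tests their hypotheses on two examples, and Section 6 concludes.

## 2 Related Work

Throughout, $d\ge2$ and all distributions have finite second moments.

### 2.1 Optimal transport

The squared distance $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$. We say that $\mu$ satisfies $T_2(\tau)$ if $W_2^2(\nu,\mu)\le2\tau\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$. The following facts are known.

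**Theorem 1.** *Let $\mu$ be uniform on a convex body $V$.*

*(a) If $V$ lies in a ball of radius $R$, then $\mu$ satisfies $T_2(eR^2/2)$.*

*(b) Suppose that $\mu(A')\le20e^{-\alpha t^2/4}$ whenever $\mu(A)\ge1/2$ and $\operatorname{dist}(A,A')\ge t$. Then $\mu$ satisfies $T_2(C/\alpha)$ with $C$ absolute.*

Both follow from log-Sobolev inequalities by Otto and Villani (2000). For (a), apply the Bakry–Émery criterion to $e^{-|x|^2/R^2}\mu$ and then the Holley–Stroock perturbation lemma. For (b), Milman (2010, Theorem 1.1) gives a Gaussian isoperimetric inequality, which implies the log-Sobolev inequality.

### 2.2 Empirical and minibatch Wasserstein distances

Put $e_d(N)=N^{-2/d}$ for $d\ge3$ and $e_2(N)=\log(1+N)/N$.

**Theorem 2** (Ajtai et al., 1984; Ambrosio et al., 2022; Borda, 2023). *Let $\mu$ be uniform on the sphere $S^d$ or on a convex body in $\mathbb R^d$, and let $\mu_N$ be the empirical distribution of $N$ independent samples. Then $\mathbb EW_2^2(\mu,\mu_N)$ is of order $e_d(N)$, with constants depending on the space.*

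Random batches of size $n$ therefore have error of order $e_d(n)$. Their averaged plans were studied by Boïté et al. (2026). Jeon (2026) found sharp asymptotics for these plans with a fixed discrete target, using, as we do, couplings that preserve the target label. Quantization before transport has been analyzed through additive error bounds (Beugnot et al., 2021; Jacobs and Phillips, 2026).

### 2.3 Stability of optimal transport

The quantity $TW$ compares the optimal plans from $P$ and from $Q$ to the same discrete measure, fiber by fiber. It dominates the ordinary $W_2$ distance between these plans. Our question is thus a stability question.

Bansil and Kitagawa (2020) proved stability of the cells under changes of the target masses, with constants that grow with the number of cells. For maps from a fixed source, Divol et al. (2024) obtained the exponent $1/3$ in a semi-discrete setting. This is now known to be the sharp exponent for general bounded targets (OpenAI, 2026; Wang and Wang, 2026). Ford (2026) proves coercivity and stability of plans when both marginals vary. Controlling a plan by its excess cost goes back to an argument of Ambrosio reported by Gigli (2011).

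Our base pair is more special, namely a uniform distribution and its Voronoi quantization. For this pair we allow arbitrary perturbations of the source, use the fiberwise distance, and obtain the exact order uniformly in the number of cells.

### 2.4 Centroidal Voronoi tessellation

Let $\Omega\subset\mathbb R^d$ be a convex body. Generators $z_1,\dots,z_m\in\Omega$, $m\ge2$, define closed Voronoi regions $V_1,\dots,V_m\subset\Omega$. We call the tessellation *$(r,R)$-regular* if
$$B(z_j,r)\subset V_j\subset B(z_j,R)\quad\text{for all }j,$$
and we write $\kappa=R/r$. Distinct generators are then at least $2r$ apart.

For optimal centroidal Voronoi tessellations, the separation and covering radii are both of order $m^{-1/d}$ (Gruber, 2004). Since each generator is the centroid of its convex region, these tessellations are regular with $\kappa$ bounded independently of $m$. Our proofs use only regularity.

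### 2.5 Sphere packing and dithering

For a lattice, $r$ and $R$ are the packing and covering radii. Shifting a lattice at random is called dithering in quantization theory (Zamir and Feder, 1996). Randomly shifted grids are also a standard tool for approximating $W_1$ (Indyk and Thaper, 2003).

We use the mean value formula of Siegel (1945): a Haar-random lattice of covolume $v$ satisfies $\mathbb E\sum_{\lambda\ne0}g(\lambda)=v^{-1}\int g$ for $g\ge0$.

## 3 The Dithered Tessellated Distance

### 3.1 Model construction

Let $P$ be uniform on $\Omega$, let $P_j$ be uniform on $V_j$, and put $p_j=P(V_j)$.

**Definition 1.** An *assignment* of $Q$ is a pair $(Y,J)$ with $Y\sim Q$ and $\mathbb P(J=j)=p_j$. It is *$\eta$-optimal* if $\mathbb E|Y-z_J|^2$ is within $\eta$ of its minimum. Its *loss* is
$$\sum_{j=1}^m p_jW_2^2(P_j,Q_j),\qquad Q_j=\operatorname{Law}(Y\mid J=j).$$
We write $TW^2(P,Q)$ for the loss of an optimal assignment, taking the supremum if there are several.

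For equal volumes and $N=mn$ data points, the assignment problem is the Hitchcock problem of TWAE, which has an optimal solution with $n$ points per region. Mixing the regional couplings shows that $TW\ge W_2$.

### 3.2 Dithering the generators

Fix $0\le a\le r/2$. The dithered distance $TW_\xi$ is computed as follows.

> **Algorithm 1**
> 1. Draw $\xi$ uniformly from $B(0,a)$, independently of $Q$.
> 2. Form the Voronoi regions of $z_1+\xi,\dots,z_m+\xi$ in $\Omega$.
> 3. Assign $Q$ optimally, using the $P$-masses of these regions as capacities.
> 4. Return the loss $TW_\xi^2(P,Q)$.

The shifted tessellation is $(r/2,3R/2)$-regular. The case $a=0$ is the original model.

## 4 Theoretical Analysis

We write $W=W_2(P,Q)$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $d$ and $\kappa$. Let $z(x)$ be a generator nearest to $x$, and put $\psi(x)=|x-z(x)|^2$. Suppose that every $P_j$ satisfies $T_2(\tau)$, and set
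$$K=\frac{11R^2+4d\tau}{r^2}.$$
By Theorem 1(a), we may always take $K\le11d\kappa^2$.

### 4.1 Assignment error

We first show that a nearly optimal assignment of the prior itself has small loss. The proof works in one region at a time. It compresses mass along rays and then pays for the imbalance between rays with entropy.

**Lemma 3.** *Let $V\subset B(0,R)$ be a convex body with $0$ in its interior and gauge $s(x)=\inf\{t>0:x\in tV\}$. Suppose that its uniform distribution $\mu$ satisfies $T_2(\tau)$. Let $\sigma$ be a distribution on $\mathbb R^d$ with density $f/|V|$, where $0\le f\le1$, and put $I=\int|s-1|\,d|\sigma-\mu|$. Then*
$$W_2^2(\sigma,\mu)\le(18R^2+8d\tau)I+2\int(|x|^2-R^2)_+\,d\sigma .$$

**Proof.** Write $x=s\theta$ with $\theta\in\partial V$. Lebesgue measure divided by $|V|$ becomes $\lambda\otimes\gamma$, where $\lambda([0,s])=s^d$ and $\gamma$ is a probability measure on $\partial V$.

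Fix $\theta$, and let $\sigma_\theta=f(s\theta)\lambda(ds)$ have mass $M=b^d$. Define
$$I_\theta=\int(s-1)\big(f(s\theta)-1_{s\le1}\big)\lambda(ds),\qquad H_\theta=\int_1^b(s-1)\lambda(ds),$$
where the second integral is oriented. Both quantities are nonnegative, and $\int I_\theta\,d\gamma=I$.

The map $u(s)=\sigma_\theta([0,s])^{1/d}$ sends $\sigma_\theta$ to $\lambda|_{[0,b]}$. Since $f\le1$, we have $u(s)\le\min(s,b)$. Hence
$$I_\theta-H_\theta=\int(s-u)\,d\sigma_\theta\ge0. \tag{1}$$

We need two lower bounds on $H_\theta$. Integration by parts and $|b^d-s^d|\ge b^{d-1}|b-s|$ give
$$H_\theta=\int_1^b(b^d-s^d)\,ds\ge\tfrac12b^{d-1}(b-1)^2. \tag{2}$$
A change of variable gives
$$H_\theta=\int_1^M(t^{1/d}-1)\,dt\ge\frac{M\log M-M+1}{2d}. \tag{3}$$
For $M\ge1$, the inequality follows from $t^{1/d}-1\ge(\log t)/d$. For $M<1$, it follows from $1-t^{1/d}\ge(1-t)/d$ and $M\log M-M+1\le(M-1)^2$.

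On each ray with $b>0$, move $s\theta$ to $(u(s)/b)\theta$. This sends $\sigma$ to $\nu=M(\theta)\mu$. If $s\le2$, then $s-u\le2$ and $u^2\le2b$, so
$$(s-u/b)^2\le2(s-u)^2+2u^2(b-1)^2/b^2\le4(s-u)+4(b-1)^2/b.$$
By (1) and (2), the $\sigma_\theta$-integral of the right side is at most $4(I_\theta-H_\theta)+8H_\theta\le8I_\theta$. If $s>2$, the squared displacement is at most
$$|x|^2\le R^2(s-1)+(|x|^2-R^2)_+.$$
Therefore $W_2^2(\sigma,\nu)\le9R^2I+\int(|x|^2-R^2)_+\,d\sigma$.

Finally, (1) and (3) give
$$\mathrm{KL}(\nu\|\mu)=\int(M\log M-M+1)\,d\gamma\le2dI,$$
so $W_2^2(\nu,\mu)\le4d\tau I$. The triangle inequality completes the proof. ∎

**Theorem 4.** *Let $(X,J)$ be any assignment of $P$, and let $\sigma_j=\operatorname{Law}(X\mid J=j)$. Then*
$$\sum_jp_jW_2^2(\sigma_j,P_j)\le K\,\mathbb E\big[|X-z_J|^2-\psi(X)\big].$$

**Proof.** Put $G=|X-z_J|^2-\psi(X)\ge0$. Let $s_j$ be the gauge of $V_j$ about $z_j$, and let $i$ be the almost surely unique index with $X\in V_i$.

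The density of $\sigma_j$ is $\mathbb P(J=j\mid X=x)/|V_j|$, so Lemma 3 applies. The corresponding integrals $I_j$ satisfy
$$\sum_jp_jI_j=\mathbb E\big[(s_J(X)-1)+(1-s_i(X));\ J\ne i\big].$$
We claim that each of the two terms is at most $G/(4r^2)$.

The affine function $y\mapsto|y-z_J|^2-|y-z_i|^2$ is nonnegative on $V_i$ and at least $4r^2$ at $z_i$. Interpolating along the ray from $z_i$ through $X$ gives $G\ge4r^2(1-s_i(X))$.

Next, the segment from $z_J$ to $X$ leaves $V_J$ at an interior point of $\Omega$. This point is equidistant from $z_J$ and some other generator $z_k$. The affine function $A(y)=|y-z_J|^2-|y-z_k|^2$ vanishes there and is at most $-4r^2$ at $z_J$. Extrapolating gives $G\ge A(X)\ge4r^2(s_J(X)-1)$.

Thus $\sum_jp_jI_j\le\mathbb EG/(2r^2)$. Also $(|X-z_J|^2-R^2)_+\le G$, because $\psi(X)\le R^2$. Summing Lemma 3 over $j$ gives the constant $(9R^2+4d\tau)/r^2+2\le K$. ∎

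We now pass from $P$ to $Q$. Reflecting a prior point through its partner avoids any analysis of the dual weights of the assignment. Define
$$D(x,u)=|x+u-z(x)|^2-\psi(x+u),$$
the cost of keeping the generator of $x$ after moving to $x+u$.

**Lemma 5.** *For every coupling $(X,Y)$ of $P$ and $Q$, the loss of every $\eta$-optimal assignment of $Q$ is at most*
$$2\,\mathbb E|Y-X|^2+2K\,\mathbb ED\big(X,2(Y-X)\big)+4K\eta .$$

**Proof.** Glue the coupling and the assignment along $Y$. Consider the random affine function $A(y)=|y-z_J|^2-|y-z(X)|^2$. Sending $Y$ to $z(X)$ is an assignment, so $\mathbb EA(Y)\le\eta$. Since $A$ is affine,
$$A(X)=2A(Y)-A(2Y-X)\le2A(Y)+D\big(X,2(Y-X)\big).$$
Theorem 4 now gives $\sum_jp_jW_2^2(\sigma_j,P_j)\le K(2\eta+\mathbb ED)$. Conditioning on $J$ gives $\sum_jp_jW_2^2(\sigma_j,Q_j)\le\mathbb E|Y-X|^2$. Combine the two by the triangle inequality. ∎

### 4.2 Tessellation error

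Let $\delta(x)$ be the distance from $x\in\Omega$ to the boundary of its region. Then
$$D(x,u)\le4|u|^2+4R\,(|u|-\delta(x))_+. \tag{4}$$
Indeed, put $z=z(x)$ and $z'=z(x+u)$. The affine function $|y-z|^2-|y-z'|^2$ is nonpositive on $B(x,\delta(x))$, and its gradient has norm $2|z-z'|\le4(R+|u|)$.

Shrinking a region about its generator by the factor $1-t/r$ leaves only points with $\delta\ge t$. Hence $P(\delta<t)\le d\,t/r$, and for $X\sim P$,
$$\mathbb E(t-\delta(X))_+\le\frac{d}{2r}\,t^2\qquad(t\ge0). \tag{5}$$
For any random variable $Z\ge0$ we have $(Z-\delta)_+\le Z^2/(4t)+(t-\delta)_+$. Taking $t^3=r\,\mathbb EZ^2/d$ gives
$$\mathbb E(Z-\delta(X))_+\le(d/r)^{1/3}(\mathbb EZ^2)^{2/3}, \tag{6}$$
whatever the dependence between $Z$ and $X$.

**Theorem 6.** *For every $(r,R)$-regular tessellation, every $0\le a\le r/2$ and every $\varepsilon>0$,*
$$\sup_{Q:\,W_2(P,Q)\le\varepsilon}\mathbb E_\xi\,TW_\xi^2(P,Q)\ \asymp\ \varepsilon^2\left(1+\frac{r}{a+(r\varepsilon^2)^{1/3}}\right). \tag{7}$$
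*Moreover, with an absolute constant $C$, every $Q$ satisfies*
$$TW^2\le Cd^{4/3}\kappa^3\big(W^2+r^{2/3}W^{4/3}\big), \tag{8}$$
$$\mathbb E_\xi\,TW_\xi^2\le Cd^{3/2}\kappa^3\,\frac ra\,W^2\qquad(a>0). \tag{9}$$

**Proof.** *Upper bounds.* Use an optimal coupling in Lemma 5. Inequalities (4) and (6), with $Z=2|Y-X|$, give
$$\mathbb ED\le16W^2+11\kappa d^{1/3}r^{2/3}W^{4/3}.$$
This proves (8).

For (9), fix $x\in\Omega$ and $u\ne0$, and put $\bar\psi(y)=\mathbb E\psi(y-\xi)$. Since $\nabla\psi(y)=2(y-z(y))$ almost everywhere, the function $D_\xi$ of the shifted generators satisfies
$$\mathbb E_\xi D_\xi(x,u)=|u|^2-\big[\bar\psi(x+u)-\bar\psi(x)-\nabla\bar\psi(x)\cdot u\big].$$
Let $e=u/|u|$. The derivative of the density of $\xi$ in direction $e$ is a measure of total variation $(d/a)\mathbb E|\theta\cdot e|\le\sqrt d/a$, where $\theta$ is uniform on $S^{d-1}$.

If $|u|\le R$, then $|\nabla\psi|\le5R$ within distance $a$ of the segment $[x,x+u]$. Thus $\partial_e\bar\psi$ is $(5R\sqrt d/a)$-Lipschitz on the segment, and
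$$\mathbb E_\xi D_\xi(x,u)\le3\sqrt d\,(R/a)\,|u|^2 .$$
If $|u|>R$, the same bound follows from $D_\xi\le(|u|+3R/2)^2$ and $R/a\ge2$. The coupling does not depend on $\xi$, so Lemma 5 gives (9).

Inequality (8) also applies to each shifted tessellation. Taking the smaller of the two bounds gives the upper bound in (7).

*Lower bound.* We exchange thin layers of mass across many faces without changing the mass of any region.

First we find the faces. For each $j$, let $z_k$ be a nearest other generator, let $c$ be the midpoint of $z_j$ and $z_k$, and put $\rho=|z_j-z_k|/2$. Every third generator satisfies
$$|z_l-c|^2=\tfrac12|z_l-z_j|^2+\tfrac12|z_l-z_k|^2-\rho^2\ge\rho^2+2r^2.$$
Hence $c\in V_j\cap V_k$ and $\rho\le R$. With $\ell=r^2/(3R)$, it follows that $|z_l-c|>\rho+2\ell$. Convexity gives $B(c,r)\subset\Omega$, so $B(c,\ell)\subset V_j\cup V_k$.

Choose a maximal disjoint family of these pairs $\{j,k\}$. Every generator is within $2R$ of a chosen one, and a ball of radius $2R$ contains at most $(3\kappa)^d$ generators. The family therefore has $\gtrsim m$ pairs.

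Next we perturb $P$. For each chosen pair, use coordinates $(y,s)$ centered at $c$, with $s$ along $z_k-z_j$. Fix a unit vector $e$ in the hyperplane $s=0$. Let $E_\pm$ be the discs in that hyperplane with centers $\pm\ell e/4$ and radius $\ell/8$. For $t>0$ with $2a\le t\le\ell/8$, put
$$q(y,s)=\big(1_{E_+}(y)-1_{E_-}(y)\big)\operatorname{sign}(s)\,1_{|s|<t}.$$
This function is supported in $B(c,\ell/2)$, and different pairs have disjoint supports. For $0<\beta\le1$, let $Q$ have density $1+\beta\sum q$ with respect to $P$.

Monotone transport along the lines $y=\text{const}$ moves points by at most $\beta t$. The supports have total mass $\lesssim t/r$. Hence
$$W^2\lesssim\beta^2t^3/r. \tag{10}$$

Now fix any $|\xi|\le a$. The support of $q$ still lies in the two shifted regions, which are separated by a hyperplane $s=s_0$ with $|s_0|\le t/2$. Since $q$ integrates to zero on every slice $s=\text{const}$, the distributions $P$ and $Q$ give the same mass to every shifted region. Assignment to the nearest generator is therefore feasible, and it is the unique optimum.

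On either region, the integral of $(y\cdot e)q$ has absolute value
$$\tfrac12\ell\,|E_+|\,(t-|s_0|)\gtrsim r^dt .$$
So the conditional means of $P$ and $Q$ differ by $\gtrsim\beta t$, on regions of total mass $\gtrsim1$. Consequently,
$$TW_\xi^2\gtrsim\beta^2t^2. \tag{11}$$

Take $t=\max\{2a,(r\varepsilon^2)^{1/3}\}$. If $t\le\ell/8$, choose $\beta^2=c_0r\varepsilon^2/t^3$ with $c_0=c_0(d,\kappa)$ small. Then (10) gives $W\le\varepsilon$, and (11) gives $TW_\xi^2\gtrsim\varepsilon^2r/t$, as required. If $t>\ell/8$, the right side of (7) is of order $\varepsilon^2$, and a translate of $P$ by distance $\varepsilon$ suffices. ∎

The lower bound uses only the regional means. The Gaussian and sliced Wasserstein distances used in TWAE are at most $W_2$ and at least $d^{-1/2}$ times the distance between the means. Theorem 6 therefore also holds with either of them inside the regions.

### 4.3 A dimension-free bound from sphere packing

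Let $\Lambda\subset\mathbb R^d$ be a lattice with Voronoi cell $V$, and let $\Gamma\subset\Lambda$ be any sublattice of index $m$. Let $P$ be uniform on the flat torus $\mathbb R^d/\Gamma$. Use the generators $(\Lambda+\xi)/\Gamma$, with $\xi$ uniform on the torus. Every such tessellation is centroidal and has $m$ congruent regions.

**Theorem 7.** *Every distribution $Q$ on the torus satisfies*
$$W_2^2(P,Q)\le\mathbb E_\xi\,TW_\xi^2(P,Q)\le(2+8K)\,W_2^2(P,Q).$$
*There is an absolute constant $C$ such that, in every dimension, some lattice has $K\le C$.*

**Proof.** Lift $X$ to $\mathbb R^d$. Take the lift of $Y$ nearest to $X$, the lift of $z_J$ nearest to $Y$, and the point $z(X)\in\Lambda+\xi$ nearest to $X$. Projection does not increase distances, so $\mathbb EA(Y)\le0$ still holds in the proof of Lemma 5.

Given $J=j$, the vector $X-z_J$ has density at most $1/|V|$, because its projection does. At $x\in V$, this density is $|V|^{-1}$ times the probability that $z_J=z(X)$, given $X=z_j+x$ on the torus. The proof of Theorem 4 thus applies with $\{J\ne i\}$ replaced by $\{z_J\ne z(X)\}$. So Lemma 5 holds on the torus.

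Let $U$ be uniform on $V$. For every fixed $x$, the vector $x-z(x)$ has the law of $U$ under the random shift. Since $\mathbb EU=0$,
$$\mathbb E_\xi D_\xi(x,u)=\mathbb E|U+u|^2-\mathbb E|U|^2=|u|^2 .$$
This proves the first assertion.

For the second, take a Haar-random lattice whose covolume is the volume of the unit ball. We use a second moment estimate that appears in Ordentlich (2025). By Siegel's formula, the number of points of $\Lambda+\xi$ in $B(0,t)$ has mean $t^d$ and second moment $t^d+t^{2d}$. It therefore vanishes with probability at most $1/(1+t^d)$. Integrating this tail bound gives
$$\mathbb E_\Lambda\mathbb E|U|^{d/2}\le\pi/2.$$
Siegel's formula also bounds the probability of a nonzero lattice vector of length at most $1/2$ by $2^{-d}$. Since $\pi/8+1/4<1$, some lattice satisfies
$$r\ge1/4,\qquad \mathbb E|U|^{d/2}\le4 .$$

Fix this lattice. Since $\mathbb P(|U|>9)\le4/9$, the image of $B(0,9)$ covers more than half of $\mathbb R^d/\Lambda$. It meets each of its translates, so $R\le18$.

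It remains to prove $\tau\le C/d$. Put $\alpha=d/250$. On $[1,18]$ we have $t^2-1\le125\log t$, so
$$\mathbb Ee^{\alpha(|U|^2-1)}\le1+\mathbb E|U|^{d/2}\le5.$$
Also $\mathbb P(|U|\le t)\le t^d$ and $1-t^2\le-2\log t$, so
$$\mathbb Ee^{\alpha(1-|U|^2)}\le\mathbb E|U|^{-2\alpha}\le(1-2\alpha/d)^{-1}\le2 .$$

Let $\mu$ be the law of $U$, and let $\nu$ be the probability measure proportional to $e^{-\alpha|x|^2}\mu$. The last two estimates give $\int(d\mu/d\nu)^2d\nu\le10$. By Cauchy–Schwarz, $\mu(A)^2\le10\nu(A)$ for every $A$.

The potential of $\nu$ is $2\alpha$-convex. The Prékopa–Leindler inequality therefore gives $\nu(A)\nu(A')\le e^{-\alpha t^2/2}$ for sets at distance $t$. Hence $\mu(A)\mu(A')\le10e^{-\alpha t^2/4}$, and Theorem 1(b) gives $\tau\le C/d$. ∎

### 4.4 Sampling error

We return to a fixed regular tessellation of $\Omega$. The bad distributions in Theorem 6 concentrate their displacement near the faces. We show that sampling noise can be coupled so that it does not.

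**Lemma 8.** *If $V$ is convex and $B(0,r)\subset V\subset B(0,R)$, there is a map $F:S^d\to V$ with Lipschitz constant $\lesssim R$ that sends the uniform distribution to the uniform distribution.*

**Proof.** Let $h$ be the radial function of $V$ on $S^{d-1}$. The function $h/R$ is Lipschitz and bounded below in terms of $\kappa$. Let $f$ be $h^d$ divided by its average.

Following Moser (1965), solve $\Delta w=1-f$ on $S^{d-1}$. Schauder estimates make the fields $\nabla w/(1-t+tf)$, $0\le t\le1$, uniformly Lipschitz. Their time-one flow $T$ has Lipschitz constant $\lesssim1$ and sends the uniform distribution to the density $f$.

Write points of $S^d$ as $(\theta\sin\phi,\pm\cos\phi)$ with $0\le\phi\le\pi/2$, and set
$$F=g(\phi)\,h(T\theta)\,T\theta,\qquad g(\phi)^d=\frac{\int_0^\phi\sin^{d-1}}{\int_0^{\pi/2}\sin^{d-1}} .$$
The function $g$ is Lipschitz and $g(\phi)\lesssim\sin\phi$, which gives the Lipschitz bound. The direction of $F$ has density proportional to $h^d$, and $g(\phi)^d$ is independent of it and uniform on $[0,1]$. Thus $F$ is uniform on $V$. ∎

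Let $Q_N$ be the empirical distribution of $N$ independent samples from $Q$, and let $Q_{N,j}$ be its parts under an optimal assignment. Independently, draw $n_j=\lceil p_jN\rceil$ points from $P_j$, with empirical distribution $\widehat P_j$. The batch loss is
$$L_N=\sum_jp_jW_2^2(\widehat P_j,Q_{N,j}).$$

**Theorem 9.** *With constants depending only on $\Omega$ and $\kappa$, for all $m$, $N$ and $Q$,*
$$\mathbb EL_N\lesssim W^2+r^{2/3}W^{4/3}+e_d(N).$$
*If $Q=P$, then $\mathbb EL_N\asymp e_d(N)$.*

**Proof.** Take $F:S^d\to\Omega$ from Lemma 8. Draw independent uniform points $U_1,\dots,U_N$ on $S^d$. Given these, let $(U,U_\iota)$ be an optimal coupling of the uniform and empirical distributions, with $\iota$ a uniform index. Let $O$ be an independent uniform rotation, and put
$$X=F(OU),\qquad X_i=F(OU_i),\qquad S=\operatorname{Lip}(F)\operatorname{dist}(U,U_\iota).$$
The $X_i$ are independent with law $P$, and $|X-X_\iota|\le S$. Theorem 2 gives $\mathbb ES^2\lesssim e_d(N)$. Because of the rotation, $X$ is independent of $S$.

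Generate $Y_i$ from $X_i$ through an optimal coupling of $P$ and $Q$, using fresh randomness. Given $O$ and all the $U_i$ and $Y_i$, the pair $(X,Y_\iota)$ couples $P$ and $Q_N$. Put $Z=|Y_\iota-X_\iota|$, so that $\mathbb EZ^2=W^2$. Lemma 5 and (4) give
$$\mathbb E\,TW^2(P,Q_N)\lesssim\mathbb ES^2+W^2+R\,\mathbb E(4S-\delta(X))_++R\,\mathbb E(4Z-\delta(X))_+ .$$
By independence and (5), the third term is $\lesssim\mathbb ES^2$. By (6), the fourth is $\lesssim r^{2/3}W^{4/3}$.

For the prior samples, Lemma 8 and Theorem 2 give
$$\mathbb EW_2^2(\widehat P_j,P_j)\lesssim R^2e_d(n_j)\lesssim p_j^{2/d}e_d(n_j)\le e_d(N).$$
The triangle inequality proves the upper bound.

Finally, $L_N\ge W_2^2(\sum_jp_j\widehat P_j,Q_N)$. Averaging over the prior samples and using convexity gives $\mathbb EL_N\ge\mathbb EW_2^2(P,Q_N)$. For $Q=P$, Theorem 2 supplies the lower bound. ∎

Thus, for $Q=P$ and $d\ge3$, designed batches reduce the error of random batches of the same size by a factor of order $m^{2/d}$.

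## 5 Examples

### 5.1 Elongated regions increase the distortion

For $0<w\le1$, take $\Lambda=w\mathbb Z\times\mathbb Z$ and $\Gamma=2\Lambda$. Let $Q$ have density $1+\cos(\pi x_1/w)\cos(2\pi x_2)$ with respect to $P$. Horizontal transport gives $W\le w/\pi$.

Every shifted rectangle has the correct mass, so the nearest-generator assignment is optimal. In each rectangle, the mean of $x_2$ changes by $\pm\pi^{-2}\cos(\pi\xi_1/w)\sin(2\pi\xi_2)$. Therefore
$$\mathbb E_\xi TW_\xi^2/W^2\ge1/(4\pi^2w^2).$$
Here $\kappa$ is of order $1/w$. The dependence on $\kappa^2$ in Theorem 7 cannot be improved.

### 5.2 The least cost method can lose the sampling rate

In practice, TWAE replaces the optimal assignment by the least cost method (LCM). It scans data–generator pairs in order of increasing distance and accepts a pair if the point is free and the generator is not full. Lemma 5 covers this method through its excess cost $\eta$. That term cannot be dropped.

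**Proposition 10.** *Fix a regular tessellation with equal volumes and $\operatorname{diam}\Omega>10R$. Let $Q=P$ and $N=mn$. With LCM in place of the optimal assignment, $\liminf_{n\to\infty}\sqrt N\,\mathbb EL_N>0$.*

**Proof.** For large $N$, choose $\rho$ with $\max_jP(V_j\setminus B(z_j,\rho))=N^{-1/2}$, and relabel so that the maximum is attained at $j=1$. Let $\mathcal J$ index the generators within $4R$ of $z_1$. By the diameter assumption, it omits some generator.

Each set $V_j\cap B(z_j,\rho)$ has mass between $1/m-N^{-1/2}$ and $1/m$. The multinomial central limit theorem for the counts indexed by $\mathcal J$ is nondegenerate. So, with probability bounded below, each of these sets contains at least $n$ points. With probability tending to one, $V_1\setminus B(z_1,\rho)$ contains at least $\sqrt N/2$ points.

On both events, all generators in $\mathcal J$ are full once LCM has scanned the distances up to $\rho$. Indeed, a generator that was not full would have received all of its own points within that distance. The points of $V_1\setminus B(z_1,\rho)$ are still free, so they go to generators outside $\mathcal J$. Each is at distance at least $2R$ from its assigned region. Hence $L_N\ge2R^2/\sqrt N$. ∎

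For $d=2,3$, this rate is strictly worse than that of Theorem 9.

## 6 Discussion and Conclusion

A fixed tessellation can overestimate the Wasserstein distance by an unbounded factor, because mass that barely crosses a face must then be redistributed through a whole region. A random shift makes such crossings rare enough to restore a constant factor. Sampling noise already behaves as if the tessellation had been shifted, which explains the full-sample rate.

These results also bear on the assumption of Gai and Zhang that tessellation adds an error of order $N^{-1/2}$. For $Q=P$ and $d\le4$, Theorem 9 proves it in expectation, uniformly in $m$. For general $Q$, Theorem 6 shows that a gap remains even at the population level.

The lattice in Theorem 7 is not explicit, and on the ball our constants in (8) and (9) are polynomial in $d$ and $\kappa$. We do not know whether the ball admits an absolute constant for every $m$. We have not tested the effect of dithering on trained auto-encoders.
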